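# On the Chu–Su Rate Region for the Cognitive Interference Channel with Unidirectional Destination Cooperation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the secondary destination also serves as a relay for the primary user. Chu and Su gave an achievable rate region for the discrete memoryless case, together with four rules for dropping constraints. We give a short, self-contained proof of this region, including its boundary points and the first three rules. The fourth rule is false in general: we give a counterexample, and we prove the rule when the relay input is constant. One first-moment identity handles binning, quantization and decoding, and no covering, packing or Markov lemma is used. Four of the eight constraints attached to the primary destination turn out to be unnecessary.

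## I. INTRODUCTION

An unlicensed user is more easily admitted to a licensed band if it helps the owner of the band. The *cognitive interference channel* of Devroye et al. [6] models one kind of help, in which the secondary sender knows the primary message. Rini et al. [7] unified the achievable rate regions for that channel. The *cognitive interference channel with unidirectional destination cooperation* (*CIFC-UDC*), introduced by Chu [8], adds a second kind: the secondary destination may transmit, and so can act as a relay.

The main result of Chu and Su [10, Theorem 1] is an achievable rate region for the discrete memoryless CIFC-UDC. It combines Marton binning [2], Gel'fand–Pinsker binning [4], the relaying strategies of Cover and El Gamal [3], and backward decoding [5]. Their proof [11], the only one known to us, uses joint typicality, a separate lemma for each binning step, and extra blocks to start the backward decoder.

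General frameworks offer another route to regions of this type. Lee and Chung [16] prove a unified coding theorem under strict rate inequalities. It applies to a relay network after the network is unfolded in time, and its proof needs extensions of the multivariate covering and packing lemmas. Liu and Li [18] give a one-shot theorem based on Poisson matching, and note that its asymptotic form is weaker than that of [16].

In this work, we prove the Chu–Su region directly, with one necessary correction: the last of its four rules for dropping constraints is false as published, and we restrict it to a constant relay input. The only coding theorem we quote is the point-to-point one. Three things keep the proof short.

- Binning, quantization and the two decoders are four instances of one weighted search. A single identity, (IV.3), analyzes all four.
- The primary destination decodes the set of codeword layers that maximizes one function. This gives the first three rules and leaves only four of its eight constraints to be checked.
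- The decoders output lists. As a result, no rate inequality has to be strict, and the backward decoder needs no terminating block.

The closest earlier work in method is that of Yassaee, Aref and Gohari [14]. The likelihood weights, the first-moment calculation and the use of the convexity of $1/(xy)$ come from there. Analyzing a likelihood encoder under an idealized law follows Song, Cuff and Poor [17]. The codebook is essentially that of [11], described by parent sets as in [16]. Treating unhelpful layers as noise is a known idea, both for interference [13], [15] and for compression indices [9], [12], and resolving a list by random hashing is folklore. Our contribution is to combine these tools into a short and complete proof, and to correct the statement.

Section II defines the model. Section III states the region, reduces it to a statement with fewer constraints, and gives the counterexample. Section IV proves the reduced statement, with the chain-rule calculations placed in the Appendix. Section V concludes.

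## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

All alphabets are finite, and logarithms are to base 2. A set of random variables is identified with the tuple of its members. For sequences, $p(z^n|o^n)$ means $\prod_{\tau=1}^n p(z_\tau|o_\tau)$. A conditional distribution given a value of probability zero is fixed arbitrarily. We abbreviate

$$U=(U_{1p},U_1,U_{2p},U_2),\qquad V=(V_1,V_{12}).$$

### B. Definitions and Channel Model

*Definition 1:* A discrete memoryless CIFC-UDC (DM-CIFC-UDC) is a memoryless channel $p(y_1,y_2|x_1,x_2,x_3)$. The inputs belong to sender 1, sender 2 and destination 2, in that order. Destination 1 observes $y_1$, and destination 2 observes $y_2$.

*Definition 2:* The messages $W_1,W_2$ are independent and uniform. In a code, the input of sender 1 is a function of $W_1$, and that of sender 2 is a function of $(W_1,W_2)$. Each input symbol of destination 2 is a function of its earlier observations. Each destination estimates its own message from its observations.

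*Definition 3:* A pair $(R_1,R_2)$ is achievable if there are codes of at least these rates whose average error probabilities tend to zero with the length. The capacity region $\mathcal C$ is the closure of the set of achievable pairs. An achievable rate region is a subset of $\mathcal C$.

We use the point-to-point coding theorem [1, Ch. 7]: on a discrete memoryless channel $p(y|x)$, every rate below $\max_{p(x)}I(X;Y)$ is achievable with vanishing maximal error probability. This maximum is positive whenever $p(y|x)$ depends on $x$.

## III. THE ACHIEVABLE RATE REGION FOR THE DM-CIFC-UDC

Let $\mathcal P$ be the set of distributions of the form

$$\begin{aligned}&p(u_{1p})\,p(u_1|u_{1p})\,p(v_1|u_{1p},u_1)\,p(u_{2p}|u_{1p})\,p(u_2,v_{12},v_2|u_{1p},u_1,v_1,u_{2p})\\&\times p(x_1|u_{1p},u_1,v_1)\,p(x_2|u,v,v_2)\,p(x_3|u_{1p},u_{2p})\\&\times p(y_1,y_2|x_1,x_2,x_3)\,p(\hat y_2|u,x_3,y_2).\end{aligned}\tag{III.1}$$

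For $p\in\mathcal P$, define as in [10]

$$\begin{aligned}
A&=I(V_1;U_2|U_{1p},U_1,U_{2p}), & B&=I(Y_1,V;\hat Y_2|U,X_3),\\
C&=I(Y_2;\hat Y_2|U,X_3), & D&=I(Y_1;U,V,X_3),\\
E&=I(Y_1;V,U_{2p},U_2,X_3|U_{1p},U_1), & F&=I(Y_1;V,X_3|U),\\
G&=I(Y_1,\hat Y_2;V|U,X_3), & H&=I(Y_1;U_{2p},U_2,V_{12},X_3|U_{1p},U_1,V_1),\\
I&=I(Y_1;V_{12},X_3|U,V_1), & J&=I(Y_1,\hat Y_2;V_{12}|U,V_1,X_3),\\
K&=I(Y_2;U_1,U_2,V_2|U_{1p},U_{2p},X_3), & L&=I(Y_2;U_2,V_2|U_{1p},U_1,U_{2p},X_3),\\
M&=I(Y_2;V_2|U,X_3).
\end{aligned}$$

Given nonnegative rates $R_{1P},R_{11},R_{1B},R_{2P},R_{22},R'_{1B},R'_{2P},R'_{22}$, put

$$R_1=R_{1P}+R_{11}+R_{1B},\qquad R_2=R_{2P}+R_{22},$$

$$L_{1B}=R_{1B}+R'_{1B},\qquad L_{2P}=R_{2P}+R'_{2P},\qquad L_{22}=R_{22}+R'_{22}.$$

*Theorem 1 (Chu and Su [10], with rule (d) corrected):* We have $(R_1,R_2)\in\mathcal C$ if, for some $p\in\mathcal P$,

$$R'_{2P}\ge A,\qquad R'_{22}\ge I(V_1;V_2|U),\qquad R'_{1B}+R'_{22}\ge I(V;V_2|U),\tag{III.2.A}$$

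$$\begin{aligned}R_{1P}+R_{11}+L_{2P}+L_{1B}&\le A+B+D-C,\\ R_{11}+L_{2P}+L_{1B}&\le A+B+E-C,\\ L_{2P}+L_{1B}&\le A+B+H-C,\\ R_{11}+L_{1B}&\le\min(A+B+F-C,\ A+G),\\ L_{1B}&\le\min(J,\ B+I-C),\end{aligned}\tag{III.2.B}$$

$$R_{1P}+L_{2P}+L_{22}\le K,\qquad L_{2P}+L_{22}\le L,\qquad L_{22}\le M,\tag{III.2.C}$$

$$C\le I(Y_1;X_3|U,V)+B.\tag{III.2.D}$$

Moreover, one may drop

- (a) line 1 of (III.2.B), if $R_{1P}=R_{11}=L_{1B}=0$;
- (b) line 2 of (III.2.B), if $R_{11}=L_{1B}=0$;
- (c) line 3 of (III.2.B), if $L_{1B}=0$;
- (d) the first constraint of (III.2.C), if $L_{2P}=L_{22}=0$ and $X_3$ is constant.

*Remark 1:* In [10] and [11], rule (d) has no condition on $X_3$. This is the only difference between their statement and ours, and without the condition the rule is false.

Let $X_3$ be binary, $Y_1=X_3$, and $Y_2$ constant. In any code, destination 2 sends a fixed sequence, so $\mathcal C=\{(0,0)\}$. Now take $X_3$ uniform and all auxiliary variables constant. Then $D=E=F=H=I=1$, and the other eight quantities vanish. Set $R_{1P}=1$ and all other rates to zero. Every constraint holds except the first of (III.2.C), so the unrestricted rule would give $(1,0)\in\mathcal C$. The rule fails because destination 2 must decode what it forwards, even when it has no message of its own.

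We derive Theorem 1 from the following statement, which has fewer hypotheses.

*Theorem 2:* Let $p\in\mathcal P$ and $R_{1B}=0$, and assume (III.2.A) and (III.2.C). Assume line 1 of (III.2.B) if $R_1>0$, and lines 2 and 4 if $R_{11}>0$. Then $(R_1,R_2)\in\mathcal C$.

*Proof:* In Section IV. ∎

*Proof of Theorem 1:* Suppose first that rule (d) is not used. Replace $(R_{11},R_{1B})$ by $(R_{11}+R_{1B},0)$. This preserves $R_1$ and $R_{11}+L_{1B}$, so it does not affect lines 1, 2 and 4 of (III.2.B). Rule (a) could apply only if $R_1=0$, and rule (b) only if the new $R_{11}$ is zero. Hence Theorem 2 applies.

If rule (d) is used, then $R_2=A=0$. We may assume $R_1>0$, so line 1 holds. Data processing gives $B\le C$ and, since $X_3$ is constant, $D\le I(Y_1;X_1,X_2)$. Thus $R_1\le I(Y_1;X_1,X_2)$. Both senders know $W_1$, so a point-to-point code with input $(X_1,X_2)$ suffices. ∎

*Remark 2:* Lines 3 and 5 of (III.2.B) and constraint (III.2.D) were not used, so they can always be omitted. We do not claim that this enlarges the union of the regions over $\mathcal P$.

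## IV. A SHORT PROOF OF ACHIEVABILITY

Assume the hypotheses of Theorem 2. Fix $\delta>0$, and put

$$\sigma=R'_{2P}+R'_{1B}+R'_{22}+C,\qquad \eta=\delta(\sigma+1),\qquad \Lambda=\lceil 2^{n\eta}\rceil .$$

Here $n$ is the length of one block, and $\Lambda$ will be the list size.

### A. The Codebook and Four Searches

The nine variables in Table I are called *layers*. Each has an index, made of a message part and a covering part. A message part of rate $\mu$ takes $\lceil2^{n\mu}\rceil$ values, and a covering part of rate $\mu$ takes $\lceil2^{n(1+\delta)\mu}\rceil$ values. The triple $(i,j,k)$ is the *state* of a block, and $(i',j',k')$ will be the state of the next block.

**TABLE I. The layers**

| Layer $Z$ | Parents $\mathrm{pa}(Z)$ | Index | Message rate | Covering rate |
|---|---|---|---|---|
| $U_{1p}$ | none | $i$ | $R_{1P}$ | $0$ |
| $U_1$ | $U_{1p}$ | $i'$ | $R_{1P}$ | $0$ |
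| $V_1$ | $U_{1p},U_1$ | $m$ | $R_{11}$ | $0$ |
| $U_{2p}$ | $U_{1p}$ | $j$ | $R_{2P}$ | $R'_{2P}$ |
| $U_2$ | $U_{1p},U_1,U_{2p}$ | $j'$ | $R_{2P}$ | $R'_{2P}$ |
| $V_{12}$ | $U,V_1$ | $s$ | $0$ | $R'_{1B}$ |
| $V_2$ | $U$ | $t$ | $R_{22}$ | $R'_{22}$ |
| $X_3$ | $U_{1p},U_{2p}$ | $k$ | $0$ | $C$ |
| $\hat Y_2$ | $U,X_3$ | $k'$ | $0$ | $C$ |

An *address* in layer $Z$ consists of values for the indices of $Z$ and of its parents. A parent of a parent is again a parent, so an address determines one codeword in each parent layer. Going down the table, draw one codeword per address from $p(z^n|\mathrm{pa}(z)^n)$, independently given the earlier layers.

In a *search*, a terminal holds the sequences of some variables $O$. It varies some indices, keeps the others fixed, and inspects the addressed codewords in a set $\mathcal L$ of layers. A value of the varied indices is a *candidate*. Table II lists our four searches. The set $\mathcal L_1$ will be chosen in Lemma 1. In each search, the parents of the layers in $\mathcal L$ lie in $\mathcal L\cup O$.

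**TABLE II. The searches**

| Search | $O$ | $\mathcal L$ | Varied indices |
|---|---|---|---|
| Enc | $U_{1p},U_1,V_1,U_{2p}$ | $U_2,V_{12},V_2$ | covering parts of $j',s,t$ |
| Qnt | $U,X_3,Y_2$ | $\hat Y_2$ | $k'$ |
| Dec2 | $U_{1p},U_{2p},X_3,Y_2$ | $U_1,U_2,V_2$ | $i',j',t$ |
| Dec1 | $Y_1$ | $\mathcal L_1$ | those of $i,m,j,s,k$ whose layers are in $\mathcal L_1$ |

A *pattern* is a set $\mathcal T\subseteq\mathcal L$ that contains all parents in $\mathcal L$ of its members. For Dec1, we also require $\mathcal T$ to be a union of the *groups*

$$\{U_{1p},U_1\},\quad\{V_1\},\quad\{U_{2p},U_2\},\quad\{V_{12}\},\quad\{X_3,\hat Y_2\}.$$

The *overlap* of two candidates is the set of layers of $\mathcal L$ in which they have the same address. Every overlap is a pattern; for Dec1, this uses the fact that $i',j',k'$ are not varied.

For a pattern $\mathcal T$, let $r(\mathcal T)$ be the sum of the rates in Table I of the varied indices, or parts of indices, that belong to $\mathcal T$. Define

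$$\lambda_{\mathcal T}=\frac{p(z_{\mathcal T}^n|o^n)}{\prod_{Z\in\mathcal T}p(z^n|\mathrm{pa}(z)^n)},\qquad 
\iota(\mathcal T)=\sum_{Z\in\mathcal T}H(Z|\mathrm{pa}(Z))-H(\mathcal T|O),\tag{IV.1}$$

with $\lambda_{\mathcal T}=0$ when $p(z^n_{\mathcal T},o^n)=0$. The *weight* of a candidate is $\lambda_{\mathcal L}$ evaluated at its codewords. The next lemma restates the rate constraints in this notation.

*Lemma 1:* In Enc and Qnt, every pattern satisfies $r(\mathcal T)\ge\iota(\mathcal T)$. In Dec2, every pattern satisfies

$$r(\mathcal L)-r(\mathcal T)\le\iota(\mathcal L)-\iota(\mathcal T).\tag{IV.2}$$

The same holds in Dec1 for some union of groups $\mathcal L_1$ that is closed under taking parents, contains $U_1$ if $R_1>0$, and contains $V_1$ if $R_{11}>0$.

*Proof:* In the Appendix. ∎

### B. One Block

Fix the state $(i,j,k)$, the indices $i',m$, and the message parts of $j',t$. A block proceeds as follows.

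1. Sender 2 draws a candidate of Enc with probability proportional to its weight. Given the addressed codewords, the senders draw $x_1^n$ and $x_2^n$ from their conditional laws in (III.1) and transmit them. Destination 2 transmits the $X_3$ codeword at $(i,j,k)$.
2. Destination 2 lists the $\Lambda$ heaviest candidates of Dec2.
3. Given $(i',j')$, destination 2 draws a candidate $k'$ of Qnt with probability proportional to its weight.
4. Given $(i',j',k')$, destination 1 lists the $\Lambda$ heaviest candidates of Dec1.

Ties are broken arbitrarily, a list holds all candidates if there are fewer than $\Lambda$, and a draw is uniform if all weights vanish. We call the fixed and drawn indices *true*. The *true sequences* are the nine codewords they address, together with $x_1^n,x_2^n,y_1^n,y_2^n$.

*Lemma 2:* If steps 3 and 4 are given the true indices, both lists contain the true candidates with probability $1-o(1)$ as $n\to\infty$, uniformly in the fixed indices.

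*Proof:* Let $P$ be the joint law of the codebook, the drawn indices and the channel sequences. Let $\alpha$ and $\beta$ be the average weights of the candidates in Enc and Qnt, and define

$$\tilde P(\omega)=\alpha(\omega)\,\beta(\omega)\,P(\omega).$$

The factors $\alpha,\beta$ cancel the normalizations of the two draws, leaving for each draw the true weight divided by the number of candidates. By (IV.1), these two weights turn the codebook probabilities of the selected codewords into

$$p(u_2^n,v_{12}^n,v_2^n|u_{1p}^n,u_1^n,v_1^n,u_{2p}^n)\quad\text{and}\quad p(\hat y_2^n|u^n,x_3^n,y_2^n).$$

All other factors of (III.1) are already present in $P$. Hence $\tilde P$ is the following probability law. The drawn indices are uniform, the true sequences are i.i.d. according to $p$, and every other codeword is drawn from its parents as before.

Let $\mathcal F$ denote the true indices and sequences. From now on, $\lambda_{\mathcal T}$ is evaluated at the true sequences. In any of the four searches, take a candidate whose overlap with the true one is $\mathcal T$. Under $\tilde P$ and given $\mathcal F$, its codewords in $\mathcal L\setminus\mathcal T$ have law $\prod_{Z\in\mathcal L\setminus\mathcal T}p(z^n|\mathrm{pa}(z)^n)$. This cancels the same factors in the denominator of its weight, so

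$$\tilde{\mathbb E}[\text{weight}\mid\mathcal F]=\sum_{z^n_{\mathcal L\setminus\mathcal T}}\frac{p(z^n_{\mathcal L}|o^n)}{\prod_{Z\in\mathcal T}p(z^n|\mathrm{pa}(z)^n)}=\lambda_{\mathcal T}.\tag{IV.3}$$

Under $\tilde P$, $\log\lambda_{\mathcal T}$ is a sum of $n$ bounded i.i.d. terms of mean $\iota(\mathcal T)$. This mean is a conditional relative entropy, so it is nonnegative, and $\lambda_{\mathcal T}=1$ when it is zero. Let $\mathcal G$ be the event that $|\log\lambda_{\mathcal T}-n\iota(\mathcal T)|\le n^{2/3}$ for all searches and patterns. It is determined by $\mathcal F$, and $\tilde P(\mathcal G)\to1$ by Chebyshev's inequality.

*The draws.* In Enc or Qnt, the fraction of candidates with overlap $\mathcal T$ is at most $2^{-n(1+\delta)r(\mathcal T)}\le2^{-n(1+\delta)\iota(\mathcal T)}$. Average (IV.3) over the candidates. On $\mathcal G$, the patterns with $\iota(\mathcal T)>0$ contribute $o(1)$, and those with $\iota(\mathcal T)=0$ contribute at most 1 in total. Therefore

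$$\tilde{\mathbb E}[\mathbf 1_{\mathcal G}(\alpha+\beta)]\le2+o(1).\tag{IV.4}$$

*The lists.* In Dec1 or Dec2, the number of candidates with overlap $\mathcal T$ is $O(2^{n(r(\mathcal L)-r(\mathcal T)+\delta\sigma)})$. By (IV.2) and (IV.3), on $\mathcal G$ the sum of all weights divided by the true weight has conditional mean at most $2^{n\delta\sigma+o(n)}$. If the true candidate is missing from the list, this ratio exceeds $\Lambda\ge2^{n\delta\sigma+n\delta}$. Let $\mathcal S$ be the event that $\mathcal G$ occurs and both lists contain the true candidates. Markov's inequality gives $\tilde P(\mathcal S)\to1$.

*Return to $P$.* The arithmetic–geometric mean inequality gives $\alpha+\beta+1/(\alpha\beta)\ge3$. Hence

$$P(\mathcal S)\ \ge\ \tilde{\mathbb E}\Big[\frac{\mathbf 1_{\mathcal S}}{\alpha\beta}\Big]\ \ge\ 3\tilde P(\mathcal S)-\tilde{\mathbb E}[\mathbf 1_{\mathcal G}(\alpha+\beta)]\ \ge\ 1-o(1).\qquad∎$$

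### C. Chaining the Blocks

Use $b$ blocks with independent codebooks. The first state is fixed, and $(i',j',k')$ of each block is the state of the next. Let $W_2$ be the sequence of message parts of $(j',t)$. Let $f(W_1)$ be the sequence of pairs $(i',m)$, where $f$ is a uniformly random function. All randomness other than the messages and the channel noise is shared by the terminals and will be fixed at the end. Each sender then knows the indices it needs in step 1.

*Destination 2.* After each block, and before step 3, the senders transmit an independent uniformly random hash of $(i',j',t)$ with $\Lambda^2$ values. The probability that a wrong list entry has the same hash is at most $1/\Lambda\to0$. The hash is sent with a point-to-point code, while the other two inputs are held at suitable constants. There are three cases.

- If $p(y_2|x_1,x_2,x_3)$ depends on $x_2$, sender 2 transmits the hash.
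- If it depends on $x_1$ but not on $x_2$, data processing and (III.1) give
$$L\le I(V_1;U_2,V_2|U_{1p},U_1,U_{2p})=A+I(V_1;V_2|U)\le R'_{2P}+R'_{22}.$$
Then $R_2=0$ by (III.2.C). So sender 1 can compute all indices of sender 2, and it transmits the hash.
- If it depends on neither, then $K=0$. By (III.2.C), Dec2 has only one candidate, and no hash is needed.

In each case, $\lceil\gamma\eta n\rceil$ extra channel uses per block suffice, where $\gamma$ depends only on the channel.

Compare the actual run with one in which destination 2 is handed the true indices after each block. The runs agree until its first wrong decision. In the second run, Lemma 2 applies to every block, conditionally on the past. Thus, for fixed $b$ and with probability $1-o(1)$, destination 2 recovers $W_2$, and all the lists of step 4 formed from the true indices contain the true candidates.

*Destination 1.* This destination does not know $(i',j',k')$ for the last block, so it tries every value. There are at most $2^{\rho n}$ values, with $\rho$ independent of $n$ and $b$. From each value it works backward, branching over the entries of each list. This is possible because $\mathcal L_1$ is a union of groups: Dec1 needs $i'$, $j'$ or $k'$ exactly when it returns $i$, $j$ or $k$, respectively.

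By Lemma 1, each branch determines every pair $(i',m)$, since an index of rate zero has only one value. The result is a set of at most $2^{\rho n}\Lambda^b$ sequences, which contains $f(W_1)$ with probability $1-o(1)$. Destination 1 outputs a message that $f$ maps into this set.

For each $w\ne W_1$, the value $f(w)$ is independent of the set and is uniform over at least $2^{nbR_1}$ sequences. Let $W_1$ take $\lceil2^{n(bR_1-\rho-1)}\Lambda^{-b}\rceil$ values. Then the probability that some wrong message is mapped into the set is at most $2^{-n}$.

Finally, fix the shared randomness so that the sum of the two error probabilities is at most its mean. Code lengths between the values $b(n+\lceil\gamma\eta n\rceil)$ are obtained by padding. As $n\to\infty$, the error probabilities vanish and the rates tend to

$$\left(\frac{\max\{0,\ R_1-\eta-(\rho+1)/b\}}{1+\gamma\eta},\ \ \frac{R_2}{1+\gamma\eta}\right).\tag{IV.5}$$

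Let $b\to\infty$ and then $\delta\to0$. Since $\mathcal C$ is closed, $(R_1,R_2)\in\mathcal C$. This proves Theorem 2. ∎

## V. CONCLUSION

We have derived the Chu–Su region for the DM-CIFC-UDC from one first-moment identity and the point-to-point coding theorem. The proof covers the boundary points and the first three rules for dropping constraints, and it does not use four of the constraints at destination 1. The fourth rule fails in general and holds when the relay input is constant.

## APPENDIX
## PROOF OF LEMMA 1

Let $\mathcal T_{<Z}$ be the members of $\mathcal T$ above $Z$ in Table I. The chain rule gives

$$\iota(\mathcal T)=\sum_{Z\in\mathcal T}I(Z;O,\mathcal T_{<Z}\mid\mathrm{pa}(Z)).\tag{A1}$$

By (III.1), $U_{2p}$ is independent of $(U_1,V_1)$ given $U_{1p}$, and $X_3$ is independent of $(U,V,V_2)$ given $(U_{1p},U_{2p})$. We use both facts for the two decoders.

*Enc and Qnt.* The nonempty patterns of Enc give the following values.

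| $\mathcal T$ | $\iota(\mathcal T)$ | $r(\mathcal T)$ |
|---|---|---|
| $U_2$ | $A$ | $R'_{2P}$ |
| $U_2,V_{12}$ | $A$ | $R'_{2P}+R'_{1B}$ |
| $U_2,V_2$ | $A+I(V_1;V_2\mid U)$ | $R'_{2P}+R'_{22}$ |
| $U_2,V_{12},V_2$ | $A+I(V;V_2\mid U)$ | $R'_{2P}+R'_{1B}+R'_{22}$ |

So (III.2.A) gives $r\ge\iota$. The only nonempty pattern of Qnt has $r=\iota=C$.

*Dec2.* Here (A1) becomes $\iota(\mathcal T)=I(\mathcal T;Y_2|U_{1p},U_{2p},X_3)$. The patterns other than $\mathcal L$ are $\emptyset$, $\{U_1\}$ and $\{U_1,U_2\}$. For these, $\iota(\mathcal L)-\iota(\mathcal T)$ equals $K$, $L$ and $M$, respectively. Thus (IV.2) is (III.2.C).

*Dec1.* First take for $\mathcal L$ the union $\mathcal L_0$ of all five groups. In (A1), the term of $\hat Y_2$ is $B$, and the other terms sum to $A+D$. Hence

$$\iota(\mathcal L_0)=A+B+D,\qquad r(\mathcal L_0)=R_{1P}+R_{11}+L_{2P}+L_{1B}+C.$$

Exactly four patterns omit $V_1$.

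| $\mathcal T$ | $\iota(\mathcal T)$ | $\iota(\mathcal L_0)-\iota(\mathcal T)$ | $r(\mathcal L_0)-r(\mathcal T)$ |
|---|---|---|---|
| $\emptyset$ | $0$ | $A+B+D$ | $R_{1P}+R_{11}+L_{2P}+L_{1B}+C$ |
| $U_{1p},U_1$ | $I(U_{1p},U_1;Y_1)$ | $A+B+E$ | $R_{11}+L_{2P}+L_{1B}+C$ |
| $U$ | $I(U;Y_1)$ | $A+B+F$ | $R_{11}+L_{1B}+C$ |
| $U,X_3,\hat Y_2$ | $I(U,X_3;Y_1)+I(\hat Y_2;Y_1\mid U,X_3)$ | $A+G$ | $R_{11}+L_{1B}$ |

The last row uses $G=I(V;Y_1|U,X_3)+I(V;\hat Y_2|U,X_3,Y_1)$. Put $\psi=\iota-r$. The inequality $\psi(\mathcal T)\le\psi(\mathcal L_0)$ is line 1 of (III.2.B) for the first row, line 2 for the second row, and line 4 for the last two.

Call a pattern *sufficient* if it contains $U_1$ when $R_1>0$ and contains $V_1$ when $R_{11}>0$. By the hypotheses of Theorem 2, every insufficient pattern satisfies $\psi(\mathcal T)\le\psi(\mathcal L_0)$. Since $\mathcal L_0$ is sufficient, $\psi$ attains its maximum over all patterns at a sufficient pattern. Take this pattern as $\mathcal L_1$. Then $\psi(\mathcal T)\le\psi(\mathcal L_1)$ for every pattern $\mathcal T\subseteq\mathcal L_1$, which is (IV.2). ∎

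## REFERENCES

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[2] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 306–311, 1979.

[3] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Contr. Inf. Theory*, vol. 9, pp. 19–31, 1980.

[5] F. M. J. Willems, *Informationtheoretical Results for the Discrete Memoryless Multiple Access Channel*, Ph.D. thesis, KU Leuven, 1982.

[6] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1813–1827, 2006.

[7] S. Rini, D. Tuninetti, and N. Devroye, "New inner and outer bounds for the discrete memoryless cognitive interference channel and some capacity results," arXiv:1003.4328, 2010.

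[8] H.-Y. Chu, "On the achievable rate regions for a class of cognitive radio channels: Interference channel with degraded message sets with unidirectional destination cooperation," arXiv:1004.4968, 2010.

[9] X. Wu and L.-L. Xie, "On the optimal compressions in the compress-and-forward relay schemes," arXiv:1009.5959, 2010.

[10] H.-Y. Chu and H.-J. Su, "On the capacity region of the cognitive interference channel with unidirectional destination cooperation," in *Proc. IEEE ISIT*, pp. 2408–2412, 2011; arXiv:1102.3763.

[11] H.-Y. Chu and H.-J. Su, "On the cognitive interference channel with unidirectional destination cooperation," arXiv:1102.3127, 2011.

[12] G. Kramer and J. Hou, "Short-message quantize-forward network coding," arXiv:1102.4930, 2011.

[13] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," arXiv:1210.4596, 2012.

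[14] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[15] S. Saeedi Bidokhti and V. M. Prabhakaran, "Is non-unique decoding necessary?" arXiv:1312.4378, 2013.

[16] S.-H. Lee and S.-Y. Chung, "A unified approach for network information theory," arXiv:1401.6023, 2014.

[17] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," arXiv:1408.4522, 2014.

[18] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.
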